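\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hist}{\mathcal{H}}

\begin{document}

\title{A Short Proof of the Stability Theorem for Dynamic Control of Tunable Scheduling Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that spends more time on the max-weight problem finds a better solution, but for an older channel state. The Dynamic Control Policy (DCP) of Lotfinezhad, Liang and Sousa tunes this time by comparing measured backlog-rate products. Their main theorem gives an explicit fraction of the capacity region that DCP stabilizes, finds the limit of this fraction, and shows that the limit is tight for some networks. It concerns one-hop flows with bounded i.i.d.\ arrivals, and rests on two regularity properties of the algorithm and the channel. In this paper, we give a short proof of all three parts, under the same hypotheses and with the same constants. We group the intervals of DCP so that each comparison lies within one group. A one-step inequality for a single counter then replaces the renewal-reward analysis of the original proof, and no independence between comparisons is needed. For tightness, we give explicit networks in which the total backlog is a submartingale once the load exceeds the limiting fraction.
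\end{abstract}

\section{Introduction}\label{sec:intro}
Max-weight scheduling, due to Tassiulas and Ephremides \cite{te}, stabilizes a wireless network at all rates interior to its capacity region, also when the channels vary \cite{nmr}. It requires the solution of a possibly hard optimization problem in each timeslot. A practical solver improves its answer the longer it runs, and meanwhile the channel moves away from the state that the solver was given.

Lotfinezhad, Liang and Sousa \cite{lls} designed DCP to manage this tradeoff. The policy repeatedly tries a candidate runtime, and adopts it if its measured performance beats that of the current runtime by a margin. The time between trials doubles after a rejection and halves after an adoption. Theorem~1 of \cite{lls} states that, for a suitable margin, DCP stabilizes an explicit fraction $\theta$ of the capacity region, that $\theta$ can be brought arbitrarily close to a limit $\theta_\infty$, and that $\theta_\infty$ cannot be improved for some networks. The theorem presupposes that, at large backlogs, mean performance is insensitive to bounded changes of the backlog, and measured performance is likely to be near its mean. These are Properties~\ref{p1} and~\ref{p2} below.

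We prove the whole theorem from the same two properties. The main difficulty is to bound the share of time in which DCP performs well, because comparisons can fail and the interval lengths depend on their outcomes. We count the error-free comparisons that have followed a trial of the best runtime. Our bound on the share of time is monotone in the tail probabilities of this counter, and these are bounded below by a linear recursion. For tightness, we compute $\theta_\infty$ in a family of networks with one usable link per timeslot. Beyond elementary probability, we use only optional stopping and the laws of large numbers for martingales and finite Markov chains.

Section~\ref{sec:related} describes earlier work and what we take from it. Sections~\ref{sec:net} and~\ref{sec:dcp} recall the model and the policy. Section~\ref{sec:perf} states the theorem, Section~\ref{sec:case} presents the tight networks, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

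\section{Related Work}\label{sec:related}
DCP follows the pick-and-compare principle of Tassiulas \cite{tas}, with runtimes in the place of schedules. Modiano, Shah and Zussman \cite{msz} allow the comparisons to be inaccurate, and Lotfinezhad, Liang and Sousa \cite{lmrsp} study the principle over time-varying channels. The idea of following the system from an optimal pick until a comparison fails comes from this literature. Chen and Lau \cite{cl} also consider a max-weight solver that runs while the channel changes, but for gradient iterations in continuous time.

Drift criteria with a random number of steps appear in the work of Meyn and Tweedie \cite{mt}, Fralix \cite{fralix}, and Y\"uksel and Meyn \cite{ym}. Our passage from drift to hitting times is their standard argument, which we write out. Taking the norm of the backlog as the Lyapunov function is also standard; see, e.g., \cite{es}. Our tight networks exploit the loss of throughput caused by delayed channel information, which Ying and Shakkottai \cite{ys} characterize in general.

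The closest work is \cite{lls} itself, which contains the only earlier proof of the theorem that we know. From the proof of its Lemma~4 we keep three ideas: freezing the backlog over a bounded horizon, observing that accurate comparisons allow at most one switch once an optimal candidate is tried, and comparing the interval lengths with a doubling sequence. What differs is the probabilistic argument built on these ideas, the drift computation, and the proof of tightness. Section~\ref{sec:disc} gives the details.

\section{Network Model}\label{sec:net}
The model and the policy are those of \cite{lls}. Juxtaposed vectors denote a scalar product, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Queueing}
There are $N$ one-hop flows, and time is slotted. In slot $t$, the channel state $\mathbf{s}(t)$ and the schedule $\mathbf{I}(t)$, taken from finite sets $\mathcal{S}$ and $\mathcal{I}$, determine a rate vector $\D(t)=\D(\mathbf{s}(t),\mathbf{I}(t))$ with entries in $[0,D_{max})$. The backlog vector is nonnegative and obeys
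\begin{align*}
\X(t+1)=\X(t)+\mathbf{A}(t)-\D(t)+\mathbf{U}(t).
\end{align*}
The unused service satisfies $0\le U_i(t)\le D_i(t)$, and is zero unless $X_i(t)<D_i(t)$. Let $\Hist_t$ be the history before slot $t$, which determines $\X(t)$. The arrival vectors $\mathbf{A}(t)$ are bounded and i.i.d.\ with mean $\mathbf{a}$, and $\mathbf{A}(t)$ is independent of $\Hist_t$.

\subsection{Channel State Process}
The channel is stationary and ergodic with marginal distribution $\pi$, and its empirical state frequencies converge uniformly in the starting time and the past. Its dynamics enter the stability proof only through Properties~\ref{p1} and~\ref{p2}.

\subsection{Capacity Region}
The capacity region is \cite{nmr}
\begin{align*}
\Gamma=\sum_{\mathbf{s}\in\mathcal{S}}\pi(\mathbf{s})\,
\mathrm{conv}\{\D(\mathbf{s},\mathbf{I}):\mathbf{I}\in\mathcal{I}\}.
\end{align*}
Every flow is taken to have a positive rate at some point of $\Gamma$, so that the ratios in Theorem~\ref{thm} are defined.

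\section{Dynamic Control Policy}\label{sec:dcp}
\subsection{The Tunable Algorithm}
Given $\X$, $\mathbf{s}$ and a runtime of $n$ slots, a possibly randomized algorithm $A$ returns an approximate maximizer of $\X\D(\mathbf{s},\mathbf{I})$. The runtime belongs to a finite set $\mathcal{N}_1$. Each run occupies a \emph{frame} of $n$ slots and reads the backlog and channel state of the first slot. In the basic method of \cite{lls}, the output is the schedule for the whole next frame. Any other method is allowed, provided that Properties~\ref{p1} and~\ref{p2} hold.

\subsection{The Update Rule}
DCP keeps a runtime $N_1\in\mathcal{N}_1$ and a multiplier $N_3\in[1,L_1]$. Its parameters are a margin $\alpha>0$, an integer $L_1\ge1$, and a common multiple $N_c$ of the runtimes. It alternates between two kinds of intervals. An \emph{update interval} has $N_3N_c$ slots and uses runtime $N_1$. A \emph{test interval} has $N_c$ slots and uses a random candidate runtime. Given the past, the candidate is optimal, as defined in Section~\ref{sec:aux}, with probability at least $\delta>0$.

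The \emph{score} of an interval of $\ell$ slots that starts at $t$ is
\begin{align*}
\varphi=\frac{1}{\ell}\sum_{\tau=t}^{t+\ell-1}\frac{\X(\tau)\D(\tau)}{\|\X(t)\|},
\end{align*}
or zero if $\X(t)=\mathbf{0}$. Each test interval ends with a \emph{decision}. If its score exceeds that of the preceding update interval by more than $\alpha$, DCP \emph{switches}: $N_1$ becomes the candidate, and $N_3$ becomes $\max(1,N_3/2)$.\footnote{A fractional value may be rounded up without affecting the proof.} Otherwise $N_1$ is kept, and $N_3$ becomes $\min(L_1,2N_3)$.

\section{Performance Analysis}\label{sec:perf}
\subsection{Definitions}
The network is \emph{stable} if there are a closed bounded region $\mathcal{C}$ around the origin and a finite function $F$ such that, for every $t$, the time $\sigma_{\mathcal{C}}=\inf\{i\ge0:\X(t+i)\in\mathcal{C}\}$ satisfies
\begin{align*}
\E[\sigma_{\mathcal{C}}\mid\Hist_t]\le F(\X(t)).
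\end{align*}
A rate vector is \emph{strictly inside} $\theta\Gamma$ if it is componentwise at most a point of $\theta'\Gamma$ for some $0\le\theta'<\theta$. This includes all interior points of $\theta\Gamma$. The region $\theta\Gamma$ is \emph{maximally stable} under DCP if DCP, with suitable parameters, stabilizes each of its interior points, while for every $\epsilon>0$ some interior point of $(\theta+\epsilon)\Gamma$ makes the network unstable under DCP.

\subsection{Auxiliary Functions and Their Properties}\label{sec:aux}
For a backlog vector $\X\ne\mathbf{0}$, suppose that $A$ always receives $\X$ and always has runtime $n$. Let $\phi(\X,n)$ be the steady-state mean of $\X\D(t)/\|\X\|$, averaged over a frame. Put
\begin{align*}
\tilde\phi(\X)&=\max_{n\in\mathcal{N}_1}\phi(\X,n),\\
\chi(\X)&=\sum_{\mathbf{s}}\pi(\mathbf{s})\max_{\mathbf{I}}\frac{\X\D(\mathbf{s},\mathbf{I})}{\|\X\|}
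=\max_{\mathbf{r}\in\Gamma}\frac{\X\mathbf{r}}{\|\X\|}.
\end{align*}
Then $\tilde\phi\le\chi$, and $\chi$ is positive and continuous. A candidate $n$ drawn at time $t$ is \emph{optimal} if $\phi(\X(t),n)=\tilde\phi(\X(t))$.

The next two properties are the standing hypotheses of the analysis in \cite{lls}. There they are motivated by a continuity assumption on $A$ for two methods of using its output, and postulated for the others. The second one defines the constants $\theta_\varphi$ and $\varrho_\varphi$ on which the statement of the theorem depends.

\begin{Property}\label{p1}
The function $\phi(\X,n)$ is unchanged by positive scaling of $\X$. For all $C,\epsilon>0$, if $\|\X\|$ is large enough and $\|\X'-\X\|<C$, then $|\phi(\X',n)-\phi(\X,n)|<\epsilon$ for all $n\in\mathcal{N}_1$.
\end{Property}

\begin{Property}\label{p2}
There are $\theta_\varphi>0$ and $\varrho_\varphi\in(0,1)$, both tending to zero as $N_c\to\infty$, such that the following holds for each $\epsilon>0$. If a test or update interval with runtime $n$ starts at $t$, and $\|\X(t)\|$ exceeds a threshold depending on $\epsilon$, then its score satisfies
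\begin{align*}
P\big(|\varphi-\phi(\X(t),n)|<\theta_\varphi+\epsilon\ \big|\ \Hist_t,n\big)\ge1-\varrho_\varphi.
\end{align*}
\end{Property}

It remains to define the constant $R_\infty$. Write $p=1-\varrho_\varphi$ and $q=p^2$. Let $w_0=0$, $w_1=1$, and
\begin{align*}
w_j=\min(2^{j-2},L_1)\quad(j\ge2),\qquad S=\sum_{j\ge1}q^{j-1}w_j.
\end{align*}
Let $i_\delta\ge1$ be geometric with mean $1/(q\delta)$, and let the integer $i_\varphi\ge0$ satisfy $P(i_\varphi\ge j)=pq^{j-1}$ for $j\ge1$. With $W=w_1+\dots+w_{i_\varphi}+\mathbf{1}_{i_\varphi\ge2}$, the definition in \cite{lls} reads\footnote{In the notation of \cite{lls}, $W$ is the sum of $N_3'(i)$ over $i_\delta<i\le i_\delta+i_\varphi$. The other $i_\delta+1$ nonzero terms of that sequence equal $L_1$.}
\begin{align*}
R_\infty=\frac{\E[W]}{\E[W+i_\varphi+(L_1+1)(i_\delta+1)]}.
\end{align*}
Since $\E[W]=p(S+q)$ and $\E[i_\varphi]=p/(1-q)$, this is
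\begin{align}
R_\infty=\frac{p(S+q)}{p\big(S+q+\frac{1}{1-q}\big)+(L_1+1)\big(1+\frac{1}{q\delta}\big)}.\label{R}
\end{align}

\subsection{Main Theorem on Stability of DCP}
The following is Theorem~1 of \cite{lls}, with the small addition that the value of $\theta_\infty$ in part (c) can be prescribed.

\begin{Theorem}\label{thm}
Let a network as in Section~\ref{sec:net} be operated by DCP, and let Properties~\ref{p1} and~\ref{p2} hold. With infima over nonnegative unit vectors, put
\begin{align*}
\theta=R_\infty\inf_{\x}\frac{\tilde\phi(\x)-\alpha-3\theta_\varphi}{\chi(\x)},
\qquad
\theta_\infty=\inf_{\x}\frac{\tilde\phi(\x)}{\chi(\x)}.
\end{align*}
\begin{itemize}
\item[(a)] Suppose that $6\theta_\varphi<\alpha$ and $2\alpha\le\inf_{\x}\tilde\phi(\x)$. Then every $\mathbf{a}$ strictly inside $\theta\Gamma$ gives a stable network.
\item[(b)] Every $\mathbf{a}$ strictly inside $\theta_\infty\Gamma$ is covered by part (a), and so gives a stable network, when $\alpha$ is small enough, $L_1$ is large enough, and $N_c$ is then taken large enough.
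\item[(c)] For every $\kappa\in(0,1)$, there is such a network in which $\theta_\infty=\kappa$ and $\theta_\infty\Gamma$ is maximally stable under DCP.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}, which uses the two lemmas proved in Appendix~\ref{app:lem}.
\end{IEEEproof}

\subsection{Discussion}\label{sec:disc}
\subsubsection{The Share of Time}
A round in \cite{lls} is a test interval followed by an update interval, so each decision compares scores from two rounds. We pair an update interval with the test interval that \emph{follows} it, and call the pair a \emph{cycle}. The length of a cycle is known when it starts, and its decision depends only on its own two scores. One counter, updated once per cycle, then carries all the probabilistic information that we need.

Lemma~4 of \cite{lls} groups rounds into random periods, truncates them, passes to a worst case in which they are i.i.d., applies the renewal-reward theorem, and removes the truncation. These steps are absent here, because we use only lower bounds on conditional probabilities.

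\subsubsection{The Drift}
Lemmas~1--3 of \cite{lls} estimate the service that an ideal max-weight scheduler would give along the channel path. We compare the arrivals directly with the service of DCP, using the deterministic fact that $\chi$ is the support function of $\Gamma$ on unit vectors. No counterpart of those lemmas is needed. The resulting function $F$ is affine in $\|\X\|$, whereas that of \cite{lls} is quadratic.

\subsubsection{Tightness}
The proof of part (c) in \cite{lls} confines the backlog to a cone, using large deviations and an infinite product. It does so under four sufficient conditions, which are then applied to numerical examples. Those conditions are not part of the theorem, and we do not rederive them. We use the networks of the next section, where a bound for a single slot suffices.

\section{Case Study}\label{sec:case}
Let $N\ge2$, $0<\rho<1$, and $\mathcal{S}=\mathcal{I}=\{1,\dots,N\}$. The state $s$ names the only usable link, and the schedule $I$ names the link that transmits. Link $I$ has rate one if $I=s$, and all other rates are zero. Hence
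\begin{align*}
\Gamma=[0,1/N]^N,\qquad \chi(\X)=\frac{X_1+\dots+X_N}{N\|\X\|}.
\end{align*}
In each slot the channel keeps its state with probability $\rho$, and is otherwise redrawn uniformly, independently of everything else. From any state, it is in that same state $l$ slots later with probability
\begin{align*}
\kappa_l=\frac1N+\Big(1-\frac1N\Big)\rho^{\,l}.
\end{align*}

Let $A$ return the max-weight schedule $I=s$ for the state it was given, and let its output be used in the next frame. The output does not depend on the backlog, so the continuity assumption of \cite{lls} holds trivially. Let $\mathcal{N}_1$ be any finite set of runtimes containing $1$, with candidates drawn uniformly. With runtime $n$, the schedule in use is between $n$ and $2n-1$ slots old. Since $\kappa_l$ is decreasing,
\begin{align}
\phi(\X,n)=\frac{\chi(\X)}{n}\sum_{l=n}^{2n-1}\kappa_l,
\qquad\theta_\infty=\kappa_1.\label{example}
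\end{align}
As $N$ and $\rho$ vary, $\kappa_1$ takes every value in $(0,1)$.

\section{Conclusion}\label{sec:conc}
Under the two regularity properties of \cite{lls}, we have derived the stability region of DCP, with its original constants, from a linear recursion for one counter and a drift bound for the norm of the backlog. We have also shown that outdated channel information alone can make the limiting region tight, at any prescribed fraction of capacity in $(0,1)$.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{IEEEproof}[Proof of part (a)]
There is $\theta'<\theta$ such that $\x\mathbf{a}\le\theta'\chi(\x)$ for all nonnegative unit vectors $\x$. Put $\eta=\alpha(\theta-\theta')$, and choose $\gamma\in(\theta_\varphi,\alpha/6)$ with $3(\gamma-\theta_\varphi)\le\eta$. Define
\begin{align}
b(\X)=\tilde\phi(\X)-\alpha-3\gamma.\label{b}
\end{align}
Since $\chi\ge\tilde\phi\ge2\alpha$ and $R_\infty\le1$, we have $b>0$ and
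\begin{align}
\x\mathbf{a}\le\theta\chi(\x)-2\eta\le R_\infty b(\x)-\eta.\label{slack}
\end{align}

Recall that a cycle is an update interval together with the next test interval. Consider $K$ consecutive cycles, the first of which starts at time $t$ with backlog $\X\ne\mathbf{0}$, and put $\x=\X/\|\X\|$. Let $T$ be their total number of slots, so that
\begin{align*}
2\le T\le B:=K(L_1+1)N_c.
\end{align*}
Let $G$ be the number of these slots that lie in intervals with score at least $b(\X)$. By Lemma~\ref{lem:share}, we can fix $K$ so that, whenever $\|\X\|$ is large enough,
\begin{align}
\E[G\mid\Hist_t]\ge R_\infty\E[T\mid\Hist_t].\label{share}
\end{align}

Below, the constants in $O(\cdot)$ do not depend on $t$ or on the history. During the $K$ cycles the backlog stays within $O(1)$ of $\X$. The score of each interval therefore differs by $O(1/\|\X\|)$ from the average of $\x\D(\tau)\ge0$ over that interval. Also, a queue $i$ with unused service in these cycles has $X_i=O(1)$, so $\x\mathbf{U}(\tau)=O(1/\|\X\|)$. The increment $\mathbf{Y}=\X(t+T)-\X$ thus satisfies
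\begin{align*}
\x\mathbf{Y}\le\sum_{\tau=t}^{t+T-1}\x\mathbf{A}(\tau)-b(\x)G+O(1/\|\X\|).
\end{align*}
The event $\{\tau<t+T\}$ is determined by $\Hist_\tau$, so the sum has conditional mean $\x\mathbf{a}\,\E[T\mid\Hist_t]$. By \eqref{slack} and \eqref{share},
\begin{align*}
\E[\x\mathbf{Y}\mid\Hist_t]\le-2\eta+O(1/\|\X\|).
\end{align*}
Now $2\|\X\|\,\|\X+\mathbf{Y}\|\le\|\X\|^2+\|\X+\mathbf{Y}\|^2$ gives
\begin{align*}
\|\X+\mathbf{Y}\|\le\|\X\|+\x\mathbf{Y}+\frac{\|\mathbf{Y}\|^2}{2\|\X\|}.
\end{align*}
Hence there is $M$ such that $\|\X(t)\|>M$ implies
\begin{align}
\E\big[\|\X(t+T)\|\ \big|\ \Hist_t\big]\le\|\X(t)\|-\eta.\label{drift}
\end{align}

Finally, let $t$ be arbitrary and $\mathcal{C}=\{\X:\|\X\|\le M\}$. Let $t_0\le t+B$ be the first start of a cycle at or after $t$, and let $t_{j+1}$ be $K$ cycles after $t_j$. Let $\nu$ be the first $j\ge0$ with $\X(t_j)\in\mathcal{C}$. Summing \eqref{drift} over $j<\min(\nu,l)$ gives
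\begin{align*}
\eta\,\E[\min(\nu,l)\mid\Hist_t]&\le\E\big[\|\X(t_0)\|\ \big|\ \Hist_t\big]\\
&\le\|\X(t)\|+O(1).
\end{align*}
Let $l\to\infty$. Since $\sigma_{\mathcal{C}}\le B(\nu+1)$, the network is stable with $F(\X)=B\|\X\|/\eta+O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Let $\mathbf{a}$ be dominated by a point of $\theta'\Gamma$, where $0\le\theta'<\theta_\infty$. With $\chi_0=\min_{\x}\chi(\x)>0$, we have $\tilde\phi\ge\theta_\infty\chi_0$ and
\begin{align*}
\theta\ge R_\infty\Big(\theta_\infty-\frac{\alpha+3\theta_\varphi}{\chi_0}\Big).
\end{align*}
Take $\alpha$ so small and $L_1$ so large that $2\alpha\le\theta_\infty\chi_0$ and
\begin{align*}
\frac{L_1}{L_1+1}\Big(\theta_\infty-\frac{\alpha}{\chi_0}\Big)>\theta'.
\end{align*}
As $N_c\to\infty$, we have $\theta_\varphi\to0$ and $q\to1$. Moreover $(1-q)S\to L_1$, because $w_j=L_1$ for all large $j$. By \eqref{R}, $R_\infty\to L_1/(L_1+1)$. For large $N_c$, therefore, $6\theta_\varphi<\alpha$ and $\theta>\theta'$, and part (a) applies.
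\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
Take the network of Section~\ref{sec:case} with $\kappa_1=\kappa$. Property~\ref{p1} is immediate from \eqref{example}. To check Property~\ref{p2}, consider an interval with runtime $n$ and initial backlog $\X$. The channel paths over pairs of consecutive frames form a finite irreducible Markov chain, whose state determines the rates in the later frame. The average rate vector over the interval therefore converges in probability to its steady-state mean as the length grows. The convergence is uniform over the finitely many runtimes, initial channel states and inherited schedules. Every interval has at least $N_c$ slots, so there are $\theta_\varphi,\varrho_\varphi\to0$ such that the deviation has norm at most $\theta_\varphi$ with conditional probability at least $1-\varrho_\varphi$. The score differs by $O(1/\|\X\|)$ from the scalar product of this average with $\X/\|\X\|$. Thus Property~\ref{p2} holds, and by part (b) every interior point of $\kappa\Gamma$ can be stabilized.

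Given $\epsilon>0$, choose $c$ with $\kappa<c<\min(1,\kappa+\epsilon)$, and give each flow Bernoulli arrivals of mean $c/N$. This rate vector is interior to $(\kappa+\epsilon)\Gamma$. Whatever the parameters of DCP, the schedule $I(t)$ is determined by $\Hist_t$, so $P(s(t)=I(t)\mid\Hist_t)\le\kappa$. The total backlog $Q(t)=\sum_iX_i(t)$ has bounded increments, and
\begin{align*}
\E[Q(t+1)-Q(t)\mid\Hist_t]\ge c-\kappa>0.
\end{align*}
By the strong law for bounded martingale differences, $Q(t)\to\infty$ almost surely. Let $\mathcal{C}$ be any bounded region, and let $Q_0$ bound the total backlog on it. For some $t$, the event $Q(t)>Q_0$ has positive probability. If $\E[\sigma_{\mathcal{C}}\mid\Hist_t]$ were finite on this event, optional stopping would give
\begin{align*}
Q_0\ge\E[Q(t+\sigma_{\mathcal{C}})\mid\Hist_t]\ge Q(t)>Q_0.
\end{align*}
The network is therefore unstable.
\end{IEEEproof}

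\section{Lemmas}\label{app:lem}
\begin{Lemma}\label{lem:double}
If at most one of $J$ consecutive decisions is a switch, then the $J$ values of $N_3$ that they produce have sum at least $w_1+\dots+w_J$.
\end{Lemma}
\begin{IEEEproof}
Every value is at least $1=w_1=w_2$, so let $J\ge3$. Set aside the switch and the decision after it. If there is no such pair, set aside the last two decisions. The two contribute at least $w_1+w_2$. All remaining decisions double $N_3$, up to the cap $L_1$, and a halving followed by a doubling does not decrease $N_3$. The $j$th remaining value is therefore at least $\min(2^j,L_1)=w_{j+2}$.
\end{IEEEproof}

\begin{Lemma}\label{lem:share}
Let $\theta_\varphi<\gamma<\alpha/6$, and define $b$, $T$ and $G$ as in the proof of part (a). There is $K$ such that \eqref{share} holds at every start $t$ of a cycle at which $\|\X\|$ exceeds a fixed threshold.
\end{Lemma}
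\begin{IEEEproof}
All probabilities are conditional on $\Hist_t$. The value of $K$, chosen in Step~4, depends only on $p$, $\delta$ and $L_1$. Number the cycles $0,\dots,K-1$, and let $n_k$ and $m_k$ be the values of $N_1$ and $N_3$ at the start of cycle $k$.

\emph{Step 1: The counter.}
Call an interval with runtime $n$ \emph{accurate} if its score is within $\gamma$ of $\phi(\X,n)$ and, when it tests an optimal candidate, also within $\gamma$ of $\tilde\phi(\X)$. Put $\epsilon=(\gamma-\theta_\varphi)/2$. Each interval starts with a backlog $\X'$ at bounded distance from $\X$. For large $\|\X\|$, Property~\ref{p1} gives $|\phi(\X',n)-\phi(\X,n)|<\epsilon$ for all $n$, and hence $|\tilde\phi(\X')-\tilde\phi(\X)|<\epsilon$. By Property~\ref{p2}, each interval is then accurate with probability at least $p$, given its past and its runtime.

Call a cycle \emph{clean} if both of its intervals are accurate, and \emph{lucky} if it is clean and its candidate is optimal. Condition in turn on the update interval and on the candidate. This shows that, given its past, a cycle is clean with probability at least $q$, and lucky with probability at least $q\delta$. Define $z_0=0$ and
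\begin{align*}
z_{k+1}=\begin{cases}
1&\text{if $z_k=0$ and cycle $k$ is lucky,}\\
z_k+1&\text{if $z_k>0$ and cycle $k$ is clean,}\\
0&\text{otherwise.}
\end{cases}
\end{align*}
The values $z_k$, $n_k$ and $m_k$ are known when cycle $k$ starts.

\emph{Step 2: Cycles with a positive counter.}
Consider the gap $g_k=\tilde\phi(\X)-\phi(\X,n_k)\ge0$. In a clean cycle, a switch lowers the gap by more than $\alpha-2\gamma$, and otherwise the gap is unchanged. In a lucky cycle, the test score is at least $\tilde\phi(\X)-\gamma$. A switch then leaves a gap of at most $2\gamma$. Without a switch, the update score is at least $\tilde\phi(\X)-\gamma-\alpha$, so the gap is at most $\alpha+2\gamma$.

A run of counter values $1,2,\dots,J$ is produced by one lucky cycle followed by $J-1$ clean ones. Hence
\begin{align}
z_k>0\quad\Longrightarrow\quad g_k\le\alpha+2\gamma.\label{gap}
\end{align}
The first switch in these $J$ cycles leaves a gap of at most $4\gamma<\alpha-2\gamma$, so there is no second switch. Applying Lemma~\ref{lem:double} to each maximal run with $k<K$ gives
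\begin{align}
\sum_{k<K}m_k\mathbf{1}_{z_k>0}\ge\sum_{k<K}w_{z_k}.\label{path}
\end{align}

\emph{Step 3: Tails of the counter.}
By Step~1, for $j\ge1$,
\begin{align*}
P(z_{k+1}\ge1)&\ge q\delta+q(1-\delta)P(z_k\ge1),\\
P(z_{k+1}\ge j+1)&\ge qP(z_k\ge j).
\end{align*}
Let $u\in(0,1)$ be the solution of $u=q\delta+q(1-\delta)u$, and put
\begin{align}
\lambda=(1-q)u=q\delta(1-u).\label{lambda}
\end{align}
Induction on $k$ gives
\begin{align}
P(z_k\ge j)\ge uq^{j-1}-q^k\qquad(j\ge1).\label{tail}
\end{align}
The increments $w_j-w_{j-1}$ are nonnegative and sum to $L_1$, so
\begin{align*}
\E[w_{z_k}]=\sum_{j\ge1}(w_j-w_{j-1})P(z_k\ge j)\ge\lambda S-L_1q^k.
\end{align*}
With $c_K=L_1/((1-q)K)$, inequality \eqref{path} now yields
\begin{align}
\mu:=\frac1K\sum_{k<K}\E[m_k\mathbf{1}_{z_k>0}]\ge\lambda S-c_K.\label{mu}
\end{align}

\emph{Step 4: Counting slots.}
By \eqref{b} and \eqref{gap}, an accurate update interval with $z_k>0$ has score at least $b(\X)$. So does the test interval of a lucky cycle. Since $q\delta\ge\lambda\ge p\lambda$,
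\begin{align*}
\frac{\E[G]}{KN_c}\ge p\mu+q\delta\ge p(\mu+\lambda).
\end{align*}
Cycle $k$ has $(m_k+1)N_c$ slots. Using $m_k\le L_1$ when $z_k=0$, and \eqref{tail} with $j=1$, we get
\begin{align*}
\frac{\E[T]}{KN_c}\le\mu+1+L_1(1-u)+c_K.
\end{align*}
The ratio of these two bounds increases with $\mu$, because $\lambda<1$. Thus \eqref{mu} gives
\begin{align*}
\frac{\E[G]}{\E[T]}\ge\frac{p(\lambda S+\lambda-c_K)}{\lambda S+u+(L_1+1)(1-u)}.
\end{align*}
Dividing through by $\lambda$ and using \eqref{lambda}, we obtain
\begin{align}
\frac{\E[G]}{\E[T]}\ge\frac{p(S+1-c_K/\lambda)}{S+\frac{1}{1-q}+\frac{L_1+1}{q\delta}}.\label{final}
\end{align}
Choose $K$ with $c_K\le\lambda(1-q)$. The numerator in \eqref{final} is then at least the numerator in \eqref{R}. The denominator is at most the one in \eqref{R}, because $S\le L_1/(1-q)$ implies
\begin{align*}
(1-p)\Big(S+\frac{1}{1-q}\Big)\le\frac{L_1+1}{1+p}\le L_1+1.
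\end{align*}
Hence $\E[G]\ge R_\infty\E[T]$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{te} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{nmr} M.~J. Neely, E.~Modiano, and C.~E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~23, no.~1, 2005.

\bibitem{lls} M.~Lotfinezhad, B.~Liang, and E.~S. Sousa, ``Dynamic control of tunable sub-optimal algorithms for scheduling of time-varying wireless networks,'' arXiv:0903.4594, 2009. Short version in \emph{Proc. IEEE IWQoS}, 2008.

\bibitem{tas} L.~Tassiulas, ``Linear complexity algorithms for maximum throughput in radio networks and input queued switches,'' in \emph{Proc. IEEE INFOCOM}, 1998.

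\bibitem{msz} E.~Modiano, D.~Shah, and G.~Zussman, ``Maximizing throughput in wireless networks via gossiping,'' in \emph{Proc. ACM SIGMETRICS}, 2006.

\bibitem{lmrsp} M.~Lotfinezhad, B.~Liang, and E.~S. Sousa, ``On stability region and delay performance of linear-memory randomized scheduling for time-varying networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, 2009.

\bibitem{cl} J.~Chen and V.~K.~N. Lau, ``Delay analysis of max-weight queue algorithm for time-varying wireless adhoc networks: Control theoretical approach,'' arXiv:1209.5037, 2012.

\bibitem{mt} S.~P. Meyn and R.~L. Tweedie, ``State-dependent criteria for convergence of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~4, no.~1, pp.~149--168, 1994.

\bibitem{fralix} B.~H. Fralix, ``Foster-type criteria for Markov chains on general spaces,'' \emph{J. Appl. Probab.}, vol.~43, 2006.

\bibitem{ym} S.~Y\"uksel and S.~P. Meyn, ``Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013. arXiv:1010.4820.

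\bibitem{es} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol.~72, 2012.

\bibitem{ys} L.~Ying and S.~Shakkottai, ``On throughput optimality with delayed network-state information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}

\end{document}
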